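\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\full}{\mathrm{full}}

\title{The small-noise limit of D-optimal sensor placement
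for advection--diffusion in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a fixed number of sensors can learn about the initial
state of an advection--diffusion equation in a bounded planar domain. As the
noise level $\sigma$ tends to zero, the D-optimal criterion of $k$ sensors is at
most $(k/\mu+o(1))\log^2(1/\sigma)$, whatever their positions and observation
times. Here $\mu$ is an explicit ratio of elliptic integrals that depends only
on the observation window, the diffusivity, and the area per sensor. The
constant is sharp. Almost every placement of point sensors attains it in almost
every rectangle. It is also attained in every Lipschitz domain after an
arbitrarily small random perturbation of the reaction coefficient and the sensor
responses. Both statements allow any bounded incompressible flow, at all speeds
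outside a set of dimension zero. Finitely many sensors therefore obtain an
explicit fraction, strictly between zero and one, of the information in a
full-field observation. We also find the exact decay rate of the eigenvalues of
the prior-preconditioned data misfit Hessian, and the limiting distribution of
D-optimal observation times.
\end{abstract}

\section{Introduction}
Installing a sensor is costly, while reading it once more is nearly free. A
diffusing field carries information from everywhere past each sensor, so one
hopes that a long record at a few points can replace measurements at many
points. The designer of a sensor network needs to know how far this goes. How
much of the available information can $k$ sensors collect? Where should they be
placed, and when should they be read?

Alexanderian and Saibaba~\cite{AS} developed algorithms for the placement
question. They maximize the expected information gain, that is, the D-optimal
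criterion, for the initial state of a two-dimensional advection--diffusion
equation. The cost of their methods is set by the numerical rank of the
prior-preconditioned data misfit Hessian, whose eigenvalues are observed to
decay rapidly. Computation yields a design for each instance. It does not reveal
the law that ties the optimal value, or the rank, to the number of sensors and
the physical parameters. We derive that law in the limit of small noise.

The dimension of their example turns out to be the critical one. Put
$L=\log(1/\sigma)$. A full-field observation in $d$ dimensions yields
information of order $L^{1+d/2}$. The record of one sensor is analytic in time
and yields at most order $L^2$. These orders agree precisely when $d=2$, and the
problem is then to find the constant.

\paragraph{Related work}
The D-optimal criterion in infinite dimensions is justified in~\cite{AGG}.
Guarantees for algorithms that optimize it come from submodularity~\cite{AM} and
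column subset selection~\cite{ERS}. They compare a design with the optimum or
with the Hessian spectrum, and evaluate neither. The low-rank structure for
advection--diffusion is examined in~\cite{Flath}. Optimal observation regions of
positive measure, for a different criterion, are studied in~\cite{PTZ}.

The exchange of spatial for temporal samples is the subject of dynamical
sampling~\cite{LV,AGHJKR}; see~\cite{RF} for recent work. The results there
concern uniqueness and stability of reconstruction. In control theory, the
moment method~\cite{FR} treats one sensor in one dimension. It needs the
reciprocals of the eigenvalues to be summable, which fails in the plane.

The closest results concern singular values. Orders of decay for many inverse
problems, without sharp constants, are given in~\cite{KRS}. Gramians of systems
with few outputs are estimated through Cauchy matrices in~\cite{ASZ} and through
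Zolotarev numbers in~\cite{BT}. Beckermann and Gryson~\cite{BG} showed that a
discrete spectrum changes Zolotarev rates, through a constrained equilibrium
problem. The widths of classes of bounded analytic functions are governed by
Green capacities~\cite{Widom,FM}, and our formula reduces to that classical fact
for one sensor and an exactly arithmetic spectrum. We know of no earlier sharp
asymptotics for the information collected by finitely many sensors in a bounded
domain of dimension greater than one.

\paragraph{Contributions}
We prove (i) an explicit upper bound on the D-optimal criterion, valid for every
domain, incompressible flow, and design; (ii) a matching lower bound in two
generic settings, which also gives the decay rate of the Hessian spectrum; and
(iii) the optimal value and the limiting distribution of the observation times
when their number is limited. At leading order the positions of the sensors do
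not matter, while the times do. Some genericity is necessary in (ii), because
the conclusion fails in a square without flow.

The proofs use several ideas from other fields. An inequality of
Skandera~\cite{Sk,RS} shows that sensors can do no better than to share the
eigenmodes in rotation. Point sensors are handled by isolating an extreme term
of a determinant, as in tropical treatments of interpolation~\cite{Draisma}.
Eigenvalues are separated by splitting clusters at successive scales, in the
spirit of~\cite{DE}; this quantifies generic simplicity~\cite{Uh}. Advection is
handled by making its speed complex and using subharmonicity, a device
associated with Herman~\cite{Herman}.

\paragraph{Paper overview}
Section~\ref{sec:background} sets up the inverse problem and the potential
theory we need. Section~\ref{sec:results} states the three theorems.
Section~\ref{sec:consequences} draws consequences for sensor placement and for
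low-rank algorithms, and section~\ref{sec:conclusion} lists what remains open.
The proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\subsection{The model problem}
Let $\D\subset\R^2$ be a bounded connected Lipschitz domain of area $|\D|$. The
state solves
\begin{equation}\label{eq:pde}
 u_t-\kappa\Delta u+s\,\bv\cdot\nabla u+qu=0\ \text{ in }\D,\qquad
 \partial_{\boldsymbol n}u=0\ \text{ on }\partial\D,\qquad u(\cdot,0)=\theta .
\end{equation}
Here $\kappa>0$, the reaction coefficient $q$ is real and bounded, and $s\in\R$
is the speed of the flow. The flow $\bv$ is a bounded real vector field that is
divergence free and tangent to the boundary, meaning that
$\int_\D\bv\cdot\nabla\varphi=0$ for all $\varphi\in C^\infty(\R^2)$. The example
in~\cite{AS} has $s=1$ and $q=0$.

Let $\W\subset L^2(\D)$ be the domain of the Neumann Laplacian, with its graph
norm, and let $A_s=-\kappa\Delta+q+s\,\bv\cdot\nabla$ on $\W$. We use two known
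facts. First, $\W$ embeds continuously in a space of H\"older continuous
functions on $\overline\D$~\cite{Nittka}. Second, the eigenvalues
$\lambda_0\le\lambda_1\le\cdots$ of $A_0$ obey Weyl's law in the form~\cite{NS}
\begin{equation}\label{eq:weyl}
 \lambda_j=\frac{4\pi\kappa}{|\D|}\,j+O(1+j^{3/4}).
\end{equation}
As in~\cite{AS}, the prior on $\theta$ is Gaussian with covariance
$\Cp=(\beta-\alpha\Delta)^{-2}$, where $\alpha,\beta>0$. This operator is trace
class. By the H\"older embedding and Kolmogorov's criterion, draws from
$\mathcal N(0,\Cp)$ are continuous on $\overline\D$.

\subsection{The D-optimal criterion}
A \emph{sensor} is a bounded real linear functional on $\W$. Examples are local
averages and the point sensors $u\mapsto u(\bx)$, whose norms are bounded
uniformly in $\bx$. We have $k$ sensors $c_1,\dots,c_k$ and an observation window
$[t_0,T]$ with $0<t_0<T<\infty$.

A \emph{schedule} is a finite measure $\xi$ on $\{1,\dots,k\}\times[t_0,T]$. A
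unit mass at $(i,t)$ is one reading of $c_i(u(\cdot,t))$, with independent
$\mathcal N(0,\sigma^2)$ noise. Lebesgue measure in $t$ for every $i$ describes
\emph{continuous monitoring} in white noise. Define the functionals
$f_{i,t}=c_i\circ e^{-tA_s}\Cp^{1/2}$ on $L^2(\D)$. The prior-preconditioned
data misfit Hessian is $\sigma^{-2}\Hs$, and the D-optimal criterion is $J$,
where
\[
 \Hs=\int f_{i,t}^*f_{i,t}\,d\xi(i,t),\qquad J=\log\det(I+\sigma^{-2}\Hs).
\]
The expected information gain equals $J/2$~\cite{AGG,AS}. Observing the whole
field throughout the window gives the benchmark
\[
 \Hs_\full=\int_{t_0}^T\Cp^{1/2}e^{-tA_s^*}e^{-tA_s}\Cp^{1/2}\,dt,\qquad
 J_\full=\log\det(I+\sigma^{-2}\Hs_\full).
\]
Throughout, $L=\log(1/\sigma)\to\infty$, while $k$ and the model stay fixed.

\subsection{The energy of observation times}
The following three numbers appear in all of our results:
\begin{equation}\label{eq:mu}
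 h=\frac{4\pi\kappa k}{|\D|},\qquad
 r=\frac{\sinh\big(h(T-t_0)/2\big)}{\sinh\big(h(T+t_0)/2\big)},\qquad
 \mu=\frac\pi2\,\frac{K(\sqrt{1-r^2})}{K(r)},
\end{equation}
where $K(r)=\int_0^{\pi/2}(1-r^2\sin^2\varphi)^{-1/2}d\varphi$.
By~\eqref{eq:weyl}, $h$ is the mean spacing of every $k$th eigenvalue. The
\emph{energy} of a tuple of times $\bt=(t_1,\dots,t_n)$ is
\[
 \En(\bt)=\sum_{\ell\ne\ell'}g(t_\ell,t_{\ell'}),\qquad
 g(t,t')=\log\frac{\sinh(h(t+t')/2)}{\sinh(h|t-t'|/2)}\ge0 .
\]
In the variable $z=e^{-ht}$ we have $g=\log|(1-zz')/(z-z')|$, the Green function
of the unit disc. An automorphism of the disc maps $[e^{-hT},e^{-ht_0}]$ onto
$[0,r]$, and $\mu$ is the modulus of the disc slit along $[0,r]$. Classical
potential theory~\cite[Chapter~II.5]{ST} therefore shows that $\mu$ is the
minimum of $\iint g$ over probability measures on $[t_0,T]$. The unique
minimizer is
\begin{equation}\label{eq:omega}
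 d\omega(t)\ \propto\ \frac{dt}{\sqrt{(\cosh ht-\cosh ht_0)(\cosh hT-\cosh ht)}} .
\end{equation}
Its Green potential equals $\mu$ on the interval and is H\"older continuous with
exponent $1/2$ nearby.

\section{D-optimal design in the small-noise limit}\label{sec:results}

\subsection{A bound for all designs}

\begin{theorem}\label{thm:upper}
Fix the model~\eqref{eq:pde}, the prior, the window, $k$, and $M\ge1$. There is a
constant $C$ such that, for all $L\ge1$,
\[
 J\le \frac{k}{\mu}\,L^2+CL^{15/8}
\]
for any $k$ sensors of norm at most $M$ and any schedule of total mass at most
$\exp(L^{7/8})$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

The bound is uniform over placements, and different sensors may be read at
different times. The limit on the mass only prevents lowering the noise level by
massive repetition. Analyticity in time alone would give the same bound with $r$
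replaced by $(T-t_0)/(T+t_0)$, which is its limit as $h\to0$. The dependence on
$h$ measures the competition of the sensors for a limited supply of eigenmodes.

\subsection{Designs that attain the bound}
We consider two settings.
\begin{description}
\item[(R)] \emph{Point sensors in a rectangle.} The domain is
$(0,a_1)\times(0,a_2)$, where $(a_1/a_2)^2$ is neither rational nor a Liouville
number, and $q=0$. The sensors are $k$ point sensors, placed independently and
uniformly at random.
\item[(G)] \emph{A perturbed model in a general domain.} The domain, a reaction
coefficient $q^0$, sensors $c_1^0,\dots,c_k^0$, and $\eta>0$ are arbitrary. With
independent $\zeta_0,\dots,\zeta_k\sim\mathcal N(0,\Cp)$,
\[
 q=q^0+\eta\zeta_0,\qquad c_i(u)=c_i^0(u)+\eta\int_\D\chi_i\,\zeta_i\,u .
\]
Here $\chi_i\equiv1$. If $\partial\D$ is smooth, $\chi_i$ may instead be any
nonzero function in $C_c^\infty(\D)$, so that each sensor remains as localized
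as desired.
\end{description}

\begin{theorem}\label{thm:main}
In either setting the following holds almost surely. For every flow $\bv$ there
is a set $\mathcal Z\subset\R\setminus\{0\}$ of Hausdorff dimension zero such
that, for all real $s\notin\mathcal Z$, continuous monitoring satisfies
\begin{equation}\label{eq:main}
 \lim_{\sigma\to0}\frac{J}{L^2}=\frac k\mu,\qquad\qquad
 \lim_{\sigma\to0}\frac{J}{J_\full}=\rho_k:=\frac{ht_0}{\mu}.
\end{equation}
Moreover, the eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of $\Hs$ satisfy
\begin{equation}\label{eq:eigs}
 \lim_{j\to\infty}\frac{\log\gamma_j}{j}=-\frac{2\mu}{k}.
\end{equation}
\end{theorem}
\begin{proof} See Appendices~\ref{app:gaps}--\ref{app:main}. \end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:main} together solve the design problem at
leading order. In setting (R), for instance, the maximum of $J$ over all
placements is $(k/\mu+o(1))L^2$, even if the placement may depend on $\sigma$.
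Almost every fixed placement achieves this value. The shape of the domain, the
flow, and the parameters of the prior do not enter the limit.

\begin{remark}\label{rem:square}
Equation~\eqref{eq:main} cannot hold for every model. Take the unit square with
$q=0$ and $s=0$. By Landau's theorem on sums of two squares, only $o(L)$
\emph{distinct} eigenvalues lie below $2L/t_0$. For any $k$ sensors, the
corresponding modes contribute an operator of rank $o(L)$ to the forward map.
The remaining modes contribute one of Hilbert--Schmidt norm $O(\sigma)$. Hence
$J=o(L^2)$ and $J/J_\full\to0$. An arbitrarily small perturbation of type (G)
raises this limit to $\rho_k$.
\end{remark}

\subsection{D-optimal observation times}
Suppose now that all sensors are read at the same $n_t$ times
$\bt\in[t_0,T]^{n_t}$, and write $J(\bt)$ for the criterion.

\begin{theorem}\label{thm:times}
In either setting, almost surely, the set $\mathcal Z$ of
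Theorem~\ref{thm:main} can be chosen so that the following also holds for
$s\notin\mathcal Z$. If $n_t/L\to\vartheta/\mu$ with $0<\vartheta\le1$, then
\[
 \lim_{\sigma\to0}\ \frac{1}{L^2}\max_{\bt}J(\bt)=(2\vartheta-\vartheta^2)\,\frac k\mu .
\]
For any choice $\bt=\bt(\sigma)$ that attains this limit, the empirical
distribution of the times converges weakly to the measure $\omega$
in~\eqref{eq:omega}.
\end{theorem}
\begin{proof} See Appendix~\ref{app:times}. \end{proof}

Thus about $L/\mu$ well-chosen readings per sensor are as good as continuous
monitoring, and no smaller multiple of $L$ suffices. Optimal times cluster at
both ends of the window. With the same budget, equally spaced times lose a
positive fraction of the information.

\section{Consequences for sensor placement}\label{sec:consequences}

\paragraph{The number of sensors}
Since $\mu>\log(1/r)>ht_0$, we have $0<\rho_k<1$ for every $k$. When $hT$ is
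small, $\mu$ hardly depends on $k$, and the sensors contribute almost
additively. As $k\to\infty$ we have $\mu=ht_0+\log4+o(1)$, so that
\[
 1-\rho_k\sim\frac{|\D|\log4}{4\pi\kappa t_0\,k}.
\]
Table~\ref{tab:rho} evaluates~\eqref{eq:mu} for the diffusivity and the first
and last observation times used in~\cite{AS}. These numbers are limits. Our
estimates are not uniform in the P\'eclet number, so the table is not a
prediction for the two percent noise level of that paper, where placement
visibly matters.

\begin{table}[ht]\centering
\begin{tabular}{c|cccc}
$k$ & 15 & 35 & 109 & 900\\ \hline
$\mu$ & 1.92 & 2.04 & 2.92 & 13.95\\
$\rho_k$ & 0.11 & 0.24 & 0.52 & 0.90
\end{tabular}
\caption{Limiting fraction of the full-field information for $\kappa=10^{-3}$,
$[t_0,T]=[1,3.5]$, and a domain of area $0.9$.}\label{tab:rho}
\end{table}

\paragraph{The target rank}
The spectral estimator of~\cite{AS} keeps only the largest eigenvalues of the
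Hessian. Under continuous monitoring, suppose it keeps $\vartheta kL/\mu$ of
them. By~\eqref{eq:eigs}, its relative error tends to $(1-\vartheta)^2$ if
$\vartheta\le1$, and its absolute error tends to zero if $\vartheta>1$. The
correct target rank is therefore $(1+o(1))kL/\mu$.

\paragraph{Relaxed weights}
Suppose that $n_s>k$ candidate sensors are as in (R) or (G), and that they are
monitored continuously with weights $w_i\in[0,1]$ of sum $k$. The choice
$w_i=k/n_s$ only multiplies the Hessian of all $n_s$ sensors by a constant.
Hence the best binary design achieves, in the limit, exactly the fraction
$\rho_k/\rho_{n_s}$ of the relaxed optimum.

\section{Conclusion}\label{sec:conclusion}
In two dimensions, the information that $k$ sensors can collect about a
diffusing field is governed by one conformal invariant. It determines the
optimal value of the D-optimal criterion, the spectrum of the Hessian, and the
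number of useful observation times.

Three questions remain open. For exact point sensors in a general domain,
including the domain with obstacles in~\cite{AS}, we have proved only the upper
bound; we expect equality for typical domains. The lower-order term that
distinguishes one placement from another is unknown. Finally, a different law
should hold when the diffusivity tends to zero together with the noise.

\appendix
\section{Proofs}\label{sec:proofs}
Constants $c,C>0$ may depend on the model, the prior, the window, and $k$. They
never depend on $\sigma$, on the number of readings, or on their times. Spaces
are complexified when $s$ is complex.

For $m$ readings $(i_\ell,t_\ell)$, let
$\Gamma=\|f_{i_1,t_1}\wedge\dots\wedge f_{i_m,t_m}\|^2$ be their Gram
determinant. The Fredholm expansion reads
\begin{equation}\label{eq:fredholm}
 e^{J}=\sum_{m\ge0}e^{2mL}\,e_m(\Hs),\qquad
 e_m(\Hs):=\tr{\textstyle\bigwedge^m}\Hs=\frac1{m!}\int\Gamma\,d\xi^{\otimes m}.
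\end{equation}
We will show that the largest possible value of $\log\Gamma$ is about
$-\mu m^2/k$.

\subsection{Energies and determinants of exponentials}
We first record the standard estimate
\begin{equation}\label{eq:fekete}
 \mu n^2-Cn\log(2n)\le\min_{\bt\in[t_0,T]^n}\En(\bt)\le\mu n^2 .
\end{equation}
The upper bound follows by drawing the times independently from $\omega$. For the
lower bound, work in the disc, and let $\nu$ be the sum of the uniform unit
masses on circles of radius $cn^{-2}$ about the points $e^{-ht_\ell}$. Since the
Green function is superharmonic, the energy of $\nu$ is at most
$\En(\bt)+Cn\log(2n)$. The energy of $\nu-n\omega$ is nonnegative, and the
potential of $\omega$ is at least $\mu-C/n$ on the circles. So the energy of
$\nu$ is at least $\mu n^2-Cn$.

For real $n$-tuples $\bl$ and $\bt$, put
\[
 a(\bl,\bt)=\big|\det[e^{-\lambda_pt_\ell}]_{p,\ell}\big|,\qquad
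 V(\bl)=\prod_{p<p'}|\lambda_p-\lambda_{p'}| .
\]
The Harish-Chandra--Itzykson--Zuber formula~\cite{IZ} states that
\[
 a(\bl,\bt)=\frac{V(\bl)V(\bt)}{\prod_{p<n}p!}\int_{U(n)}
 \exp\big(-\tr(\operatorname{diag}(\bl)\,U\operatorname{diag}(\bt)\,U^*)\big)\,dU .
\]
Comparing integrands gives, for all real $\bl,\bn$ and all $\bt\in[0,T]^n$,
\begin{equation}\label{eq:compare}
 a(\bl,\bt)\,V(\bn)\le a(\bn,\bt)\,V(\bl)\,\exp\Big(T\sum_p|\lambda_p-\nu_p|\Big).
\end{equation}
With $z_\ell=e^{-ht_\ell}$, the Cauchy--Binet formula and Cauchy's determinant
give
\begin{equation}\label{eq:cauchy}
 \sum_{S\subset\{0,1,2,\dots\},\ |S|=n}a(hS,\bt)^2
 =\det\Big[\frac1{1-z_\ell z_{\ell'}}\Big]
 =e^{-\En(\bt)}\prod_\ell\frac1{1-z_\ell^2}.
\end{equation}

A matrix is totally nonnegative if all of its minors are nonnegative. We write
$X[R,S]$ for the minor with row set $R$ and column set $S$; the empty minor is
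$1$.

\begin{lemma}\label{lem:sort}
Let $X$ be a totally nonnegative $m\times m$ matrix. Let $R_1,\dots,R_k$ and
$S_1,\dots,S_k$ be partitions of $\{1,\dots,m\}$ with $|R_i|=|S_i|$, and let
$Q_i=\{\ell\le m:\ell\equiv i \bmod k\}$. Then
$\prod_iX[R_i,S_i]\le\prod_iX[Q_i,Q_i]$.
\end{lemma}
\begin{proof}
The case $k=2$ is an instance of Skandera's inequalities~\cite{Sk}. In the form
given in~\cite{RS}, a product of complementary minors is the sum of the
Temperley--Lieb immanants whose noncrossing matchings are compatible with the
partitions. These immanants are nonnegative on totally nonnegative matrices, and
every noncrossing matching is compatible with the partition by parity.

For general $k$, take $i<i'$ and apply the case $k=2$ to the submatrix with rows
$R_i\cup R_{i'}$ and columns $S_i\cup S_{i'}$. This does not decrease the
product. It replaces the counts $n_i(x)=|R_i\cap[1,x]|$ and $n_{i'}(x)$ by the
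ceiling and the floor of their mean, and does the same for the columns. Unless
the step changes nothing, it strictly decreases
$\sum_{i,x}(n_i(x)+i/2k)^2$, summed over rows and columns. After finitely many
steps, therefore, $n_1\ge\dots\ge n_k\ge n_1-1$ for both rows and columns. This
means that $R_i=S_i=Q_i$.
\end{proof}

\begin{lemma}\label{lem:one}
Let $(\lambda'_p)_{p\ge0}$ satisfy $\lambda'_p=hp+O(1+p^{3/4})$ and
$\lambda'_{p+1}-\lambda'_p\ge c\exp(-p^{1/8})$. For any $n$ distinct times $\bt$
in $[t_0,T]$ there is a set $S$ of $n$ indices in $[0,Cn]$ such that
\[
 2\log a(\bl'_S,\bt)\ge-\En(\bt)-Cn^{15/8}.
\]
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projector in $\ell^2$ onto the span of the sequences
$(z_\ell^p)_{p\ge0}$. The sets containing a given index $p$ carry the fraction
$P_{pp}$ of the sum~\eqref{eq:cauchy}. A unit vector in the range of $P$ is the
sequence of Taylor coefficients of a function $Q(z)/\prod_\ell(1-z_\ell z)$,
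where $\deg Q<n$ and the coefficients of $Q$ have Euclidean norm at most $2^n$.
This function is bounded by $C^n$ on $|z|\le e^{ht_0/2}$. Cauchy's estimate
gives $P_{pp}\le C^ne^{-ht_0p}$. Hence, for a large $C$, the subsets of $[0,Cn]$
carry at least half of the sum, and one of them satisfies
$2\log a(hS,\bt)\ge-\En(\bt)-O(n)$.

Let $\Theta=Cn^{3/4}$ bound $|\lambda'_p-hp|$ on $S$, and consider
$\log(V(\bl'_S)/V(hS))$. A pair with $h|p-p'|\ge4\Theta$ contributes at least
$-4\Theta/(h|p-p'|)$. These contributions total at least $-Cn\Theta\log(2n)$.
There are $O(n\Theta)$ other pairs, and by the gap condition each contributes at
least $-Cn^{1/8}$. Now apply~\eqref{eq:compare} with $\bl=hS$ and $\bn=\bl'_S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We allow complex $s$. For $u\in\W$ and $0<\eps\le1$,
\begin{equation}\label{eq:form}
 |\langle s\,\bv\cdot\nabla u,u\rangle|
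 \le\eps\kappa\|\nabla u\|^2+C\eps^{-1}|s|^2\|u\|^2,\qquad
 \|u\|_\W\le C\|A_su\|+C(1+|s|^2)\|u\| .
\end{equation}
Thus the numerical range of $A_s+C(1+|s|^2)$ lies in the sector
$|\arg z|\le\pi/4$. By the theory of holomorphic
semigroups~\cite[Chapter~IX]{Kato}, $e^{-tA_s}:L^2\to\W$ is an entire function
of $s$, with norm at most $Ce^{C|s|^2}$ for $t\in[t_0,T]$. In particular,
$\log\Gamma$ is subharmonic in $s$.

For imaginary $s$ the operator $A_s$ is self-adjoint, because $\bv\cdot\nabla$ is
skew-symmetric. Take $\eps=m^{-1/4}$ in~\eqref{eq:form}. The min-max principle,
\eqref{eq:weyl}, and the inequality $j^{3/4}\le\eps(j+m)$ show that the
eigenvalues of $A_s$ satisfy
\begin{equation}\label{eq:near}
 |\lambda_j(s)-\nu_j|\le Cm^{-1/4}(j+m),\qquad \nu_j:=h\lfloor j/k\rfloor,
\end{equation}
for all $j\ge0$ and all imaginary $s$ with $|s|\le m^{1/4}$.

\begin{proposition}\label{prop:upper}
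Order $m$ readings so that $t_1\ge\dots\ge t_m$, and let $\bt^{(i)}$ consist of
the times $t_\ell$ with $\ell\equiv i\bmod k$. For each $R$ there are $C$ and
$m_0$ such that, for all complex $|s|\le R$, all sensors of norm at most $M$,
$M\ge1$, and all $m\ge m_0$,
\begin{equation}\label{eq:upper1}
 \log\Gamma\le-(1-Cm^{-1/4})\sum_{i=1}^k\En(\bt^{(i)})+Cm^{15/8}+2m\log M .
\end{equation}
Consequently, for all $m\ge1$,
\begin{equation}\label{eq:upper2}
 \log\Gamma\le-\mu m^2/k+C'm^{15/8}+2m\log M .
\end{equation}
\end{proposition}
\begin{proof}
By scaling we may take $M=1$. Put $\delta=m^{-1/8}$ and
$\En_*=\sum_i\En(\bt^{(i)})$.

First let $s$ be imaginary with $|s|\le m^{1/4}$, and let $(\lambda_j,\phi_j)$ be
orthonormal eigenpairs of $A_s$. By~\eqref{eq:form} and~\eqref{eq:near},
$|c_i(\phi_j)|\le C(j+m)$. The Cauchy--Binet formula gives
\[
 \Gamma\le\|\Cp\|^m\sum_{|S|=m}|D_S|^2,\qquad
 D_S=\det\big[c_{i_\ell}(\phi_j)\,e^{-\lambda_jt_\ell}\big]_{\ell\le m,\ j\in S}.
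\]
Expand $D_S$ by Laplace's rule along the $k$ groups of rows that belong to the
individual sensors. There are at most $k^m$ terms. Up to sign, each is a product
of one factor $c_i(\phi_j)$ for every $j\in S$ and of $k$ complementary minors of
$X=[e^{-\lambda_jt_\ell}]$. The matrix $X$ is totally nonnegative, since the
kernel $e^{xy}$ is totally positive. Let $S^{(i)}$ contain the $i$th, $(i+k)$th,
\dots\ smallest elements of $S$. Lemma~\ref{lem:sort} yields
\begin{equation}\label{eq:DS}
 |D_S|\le C^m\prod_{j\in S}(j+m)\ \prod_{i=1}^k a\big(\bl_{S^{(i)}},\bt^{(i)}\big).
\end{equation}

Elements of $S^{(i)}$ differ by at least $k$. The numbers $\nu_j$,
$j\in S^{(i)}$, are therefore distinct nonnegative multiples of $h$, and two of
them that are $p$ places apart differ by at least $hp$. From~\eqref{eq:near} and
$\log(1+x)\le\sqrt x$,
\[
 \log\frac{V(\bl_{S^{(i)}})}{V(\bn_{S^{(i)}})}
 \le\sum_{j\in S^{(i)}}\sum_{p=1}^m\log\Big(1+\frac{C\delta^2(j+m)}{p}\Big)
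 \le C\delta\sum_{j\in S^{(i)}}(j+m).
\]
Decreasing all times by $b\delta$ multiplies $a(\bn,\bt)$ by
$\exp(b\delta\sum_p\nu_p)$. So for a large constant $b$, \eqref{eq:compare} gives
\[
 a\big(\bl_{S^{(i)}},\bt^{(i)}\big)
 \le e^{C\delta m^2}\,a\big(\bn_{S^{(i)}},\bt^{(i)}-b\delta\big)\prod_{j\in S^{(i)}}e^{-\delta j}.
\]
For $m\ge m_0$ the shifted times exceed $t_0/2$, and the shift lowers each value
of $g$ by at most $C\delta$. By~\eqref{eq:cauchy},
\[
 a\big(\bn_{S^{(i)}},\bt^{(i)}-b\delta\big)^2\le\exp\big(-\En(\bt^{(i)})+C\delta m^2\big).
\]
Insert these bounds in~\eqref{eq:DS} and sum over $S$. Since
$(\sum_{j\ge0}(j+m)^2e^{-2\delta j})^m\le e^{Cm\log m}$, we obtain
\begin{equation}\label{eq:axis}
 \log\Gamma\le-\En_*+Cm^{15/8}\qquad\text{for imaginary $s$ with }|s|\le m^{1/4}.
\end{equation}

For all complex $|s|\le m^{1/4}$, Hadamard's inequality and the semigroup bound
give $\log\Gamma\le Cm^{3/2}$. Consider the two half-discs
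$\{|s|<m^{1/4},\ \pm\operatorname{Re}s>0\}$. Seen from a point with $|s|\le R$,
the semicircle has harmonic measure at most $Cm^{-1/4}$, and~\eqref{eq:axis}
holds on the diameter. The two-constants theorem for subharmonic
functions~\cite{Ransford} proves~\eqref{eq:upper1}.

By~\eqref{eq:fekete}, $\En_*\ge\mu m^2/k-Cm\log(2m)$. This
gives~\eqref{eq:upper2} for $m\ge m_0$, and Hadamard's inequality covers
smaller $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By~\eqref{eq:fredholm}, \eqref{eq:upper2}, and $\sum_m1/m!=e$,
\[
 J\le1+\max_{m\ge0}\Big\{2mL+mL^{7/8}-\frac{\mu m^2}{k}+Cm^{15/8}\Big\}.
\]
The expression in braces is negative unless $m\le C'L$, and
$2mL-\mu m^2/k\le kL^2/\mu$.
\end{proof}

\subsection{Eigenvalue gaps for a random reaction coefficient}\label{app:gaps}

\begin{lemma}\label{lem:gaps}
In setting (G), almost surely, the eigenvalues of $A_0$ satisfy
$\lambda_{N+1}-\lambda_N\ge\exp(-C\log^2N)$ for all sufficiently large $N$.
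\end{lemma}
\begin{proof}
By the Borel--Cantelli lemma, it suffices to prove the bound for each large $N$
with probability $1-O(N^{-2})$. Put $\eps=N^{-b}$ and $P=\lceil20\log N\rceil$.
The constant $b\ge3$ is chosen at the end, and the constants $C$ below do not
depend on it. In law,
\[
 \zeta_0=\eps_0Z_0+\sum_{p=1}^P\eps^{2p}Z_p,
\]
where the $Z_p\sim\mathcal N(0,\Cp)$ are independent and
$\eps_0^2=1-\sum_p\eps^{4p}$. All moments of $\|Z_p\|_\infty$ are finite. We may
therefore discard the event that $\eta\|Z_p\|_\infty>N$ for some $p$.

Let $A^{(p)}$ be the operator that includes the terms $Z_0,\dots,Z_p$. Let $I_p$
be the maximal interval of indices containing $N$ in which successive eigenvalues
of $A^{(p)}$ differ by at most $\eps^{2p+1}$. By~\eqref{eq:weyl},
$I_p\subset[0,CN]$. The perturbation $Y=A^{(p+1)}-A^{(p)}$ has norm at most
$N\eps^{2p+2}$, which is much smaller than the gaps at the ends of $I_p$. Hence
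$I_{p+1}\subset I_p$. Condition on $Z_0,\dots,Z_p$, and suppose that
$w=|I_p|\ge2$. We claim that $|I_{p+1}|>0.9w$ has probability at most $N^C\eps$,
apart from the discarded event.

Let $F$ be the real span of the eigenfunctions of $A^{(p)}$ indexed by $I_p$. Let
$\Pi$ be the orthogonal projector onto $F$, and let $X=\Pi A^{(p+1)}|_F$. Suppose
that $|I_{p+1}|>0.9w$, and let $\lambda$ be the eigenvalue of $A^{(p+1)}$ with
index $N$. On a subspace of dimension greater than $0.9w$, we have
\[
 \|(A^{(p+1)}-\lambda)u\|\le CN\eps^{2p+3}\|u\|,\quad\text{hence}\quad
 \|(A^{(p)}-\lambda)u\|\le2N\eps^{2p+2}\|u\| .
\]
The eigenvalues of $A^{(p)}$ with indices outside $I_p$ are at distance at least
$\eps^{2p+1}/2$ from $\lambda$. So $\|u-\Pi u\|\le4N\eps\|u\|$ on this subspace.
Moreover,
\[
 (X-\lambda)\Pi u=\Pi(A^{(p+1)}-\lambda)u-\Pi Y(u-\Pi u).
\]
Therefore $X$ differs from a scalar by at most $CN^2\eps^{2p+3}$ on a subspace of
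$F$ of dimension greater than $0.9w$. Call $Z_{p+1}$ \emph{bad} if $X$ has this
property.

We now find a direction in which bad values are rare. Choose
$\bx_1,\dots,\bx_w\in\overline\D$ to maximize the modulus of the determinant of
the values of a basis of $F$. The associated Lagrange functions are bounded by
$1$, so
\[
 \sum_{\ell\le w}u(\bx_\ell)^2\ge\frac{\|u\|^2}{w|\D|}\qquad(u\in F).
\]
Unit vectors in $F$ have H\"older norm at most $CN$. For each $\ell\le w/2$,
place a nonnegative smooth bump of mass one and radius $N^{-C}$ in $\D$, within
distance $O(N^{-C})$ of $\bx_\ell$. For large $C$, the sum $U\in C_c^\infty(\D)$
of these bumps satisfies
\[
 \Big|\int_\D Uu^2-\sum_{\ell\le w/2}u(\bx_\ell)^2\Big|\le\frac{\|u\|^2}{4w|\D|}
 \quad(u\in F),\qquad \|\Cp^{-1/2}U\|\le N^{C'} .
\]

Suppose that both $Z+\tau U$ and $Z+\tau'U$ are bad. Their two subspaces meet in
dimension greater than $0.8w\ge\lceil w/2\rceil$. On unit vectors of the
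intersection, $(\tau-\tau')\int Uu^2$ is within $CN^2\eps$ of a constant. The
intersection contains a unit vector that vanishes at all $\bx_\ell$ with
$\ell\le w/2$, and another that vanishes at all the remaining $\bx_\ell$. Their
values of $\int Uu^2$ differ by at least $1/(2w|\D|)$. Hence
$|\tau-\tau'|\le CN^3\eps$.

We can write $Z_{p+1}=Z+\tau U$, where $\tau$ is Gaussian with standard deviation
$1/\|\Cp^{-1/2}U\|$ and is independent of $Z$. The claim follows. Choose $b$ so
that $PN^C\eps\le N^{-2}$. Since $0.9^P\,CN<1$, with probability $1-O(N^{-2})$ we
have $I_P=\{N\}$. Then $\lambda_{N+1}-\lambda_N>\eps^{2P+1}$, as required.
\end{proof}

\subsection{The lower bound without advection}
In setting (G) we now fix a realization of $q$ for which Lemma~\ref{lem:gaps}
holds. In both settings, $\E$ denotes expectation over the sensors.

\begin{proposition}\label{prop:lower}
Let $s=0$, and let sensor $i$ be read at $n$ distinct times $\bt_i$, for
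$i=1,\dots,k$. The Gram determinant of these $m=kn$ readings satisfies
\[
 \E\log\Gamma\ge-\sum_{i=1}^k\En(\bt_i)-Cn^{15/8}.
\]
\end{proposition}
\begin{proof}
Below we choose $k$ disjoint families of eigenfunctions of $A_0$, each with
eigenvalues as in Lemma~\ref{lem:one}. That lemma selects a set $S_i$ of $n$
members of family $i$, all with eigenvalues at most $Cn$. Let
$S=\bigcup_iS_i$ and $a_*=\prod_ia(\bl_{S_i},\bt_i)$, and define $D_S$ as in the
proof of Proposition~\ref{prop:upper}.

For large $C$, the operator $(\beta-\alpha\Delta)(A_0+C)^{-1}$ is bounded, so
$\Cp\ge c(A_0+C)^{-2}$. The Cauchy--Binet formula then gives
$\Gamma\ge(Cn)^{-2m}|D_S|^2$. It suffices to prove that
\begin{equation}\label{eq:goal}
 \E\log|D_S|\ge\log a_*-Cn^{3/2}.
\end{equation}
Laplace's expansion over the partitions of $S$ into $k$ sets of size $n$ is
\begin{equation}\label{eq:laplace}
 D_S=\sum_{(S_1',\dots,S_k')}\pm\prod_{i=1}^k\Big(a(\bl_{S_i'},\bt_i)\prod_{j\in S_i'}c_i(\phi_j)\Big).
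\end{equation}
We must show that the term with $S_i'=S_i$ is not cancelled by the others.

\emph{Setting (R).} We use the eigenfunctions
$\phi_{\bp}(\bx)=2|\D|^{-1/2}\cos(p_1x_1)\cos(p_2x_2)$, where $p_1a_1/\pi$ and
$p_2a_2/\pi$ are positive integers. Their eigenvalues are $\kappa|\bp|^2$. Cut
the positive quadrant into $k$ open sectors of equal angle, and let family $i$
consist of the $\bp$ in sector $i$. A count of lattice points shows that each
family has $\Lambda/h+O(1+\sqrt\Lambda)$ eigenvalues below $\Lambda$. By the
assumption on $(a_1/a_2)^2$, eigenvalues below $\Lambda$ differ by at least
$c\Lambda^{-C}$. So Lemma~\ref{lem:one} applies.

The determinant $D_S$ is a trigonometric polynomial in the positions
$\bx_1,\dots,\bx_k$. Expand the cosines in~\eqref{eq:laplace} into exponentials.
In each resulting term, the frequency of $\bx_i$ is
$\boldsymbol F_i=\sum_{\bp\in S_i'}(\pm p_1,\pm p_2)$. Let $\bd_i$ be the unit
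vector that bisects sector $i$. Its entries are positive, and
$\bd_i\cdot\bp>\bd_{i'}\cdot\bp$ whenever $\bp$ is in sector $i$ and $i'\ne i$.
Hence exactly one term maximizes $\sum_i\bd_i\cdot\boldsymbol F_i$, namely the
one with $S_i'=S_i$ and only plus signs. Its frequency is a vertex of the Newton
polytope of $D_S$, and its coefficient has modulus $(2|\D|^{1/2})^{-m}a_*$.

The mean of the logarithm of the modulus of a trigonometric polynomial is at
least the logarithm of the modulus of any vertex coefficient. To see this, choose
an integer direction that exposes the vertex, and apply Jensen's formula on each
closed orbit in that direction. Since $D_S$ is even in each coordinate, its mean
over a period equals its mean over $\D^k$. This proves~\eqref{eq:goal}.

\emph{Setting (G).} Discard finitely many eigenfunctions, and let family $i$
consist of the remaining $\phi_j$ with $j\equiv i\bmod k$. Lemma~\ref{lem:one}
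applies by~\eqref{eq:weyl} and Lemma~\ref{lem:gaps}. We take the $\phi_j$ real.
For $u$ in the span of $\{\phi_j:j\in S\}$,
\begin{equation}\label{eq:LR}
 \|\chi_iu\|\ge e^{-C\sqrt n}\|u\| .
\end{equation}
This is trivial if $\chi_i\equiv1$. Otherwise it follows from the
Lebeau--Robbiano spectral inequality in the form of~\cite{BM}. That result says
that on a smooth domain, for a positive Lipschitz density $\varrho$, a sum of
Neumann eigenfunctions of $-\varrho^{-1}\nabla\cdot(\varrho\nabla)$ with
eigenvalues at most $\Lambda$ has norm at most $Ce^{C\sqrt\Lambda}$ times its
norm on a fixed open set. We apply it to $u/\phi_0$ with $\varrho=\phi_0^2$,
where $\phi_0\in C^1(\overline\D)$ is the positive ground state of $A_0$.

We also have $\|\Cp^{-1/2}(\chi_iu)\|\le Cn\|u\|$. By~\eqref{eq:LR} and the
Cauchy--Schwarz inequality,
\[
 \operatorname{Var}c_i(u)=\eta^2\|\Cp^{1/2}(\chi_iu)\|^2
 \ge\frac{\eta^2\|\chi_iu\|^4}{\|\Cp^{-1/2}(\chi_iu)\|^2}\ge\eps^2\|u\|^2,
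 \qquad \eps=e^{-C'\sqrt n}.
\]
Hence, in joint law, $c_i(\phi_j)=Y_{ij}+\eps G_{ij}$, where the $G_{ij}$ are
independent standard normal variables, independent of $Y$.
By~\eqref{eq:laplace}, $D_S$ is affine in each $G_{ij}$. Its mixed derivative in
the $m$ variables $G_{ij}$ with $j\in S_i$ is the constant $\pm\eps^ma_*$. For a
standard normal $G$ and real $x,y$, we have
$\E\log|x+yG|\ge\E\log|yG|\ge\log|y|-1$. Applying this to the $m$ variables in
turn gives $\E\log|D_S|\ge\log a_*+m\log\eps-m$, which is~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The next lemma carries a lower bound from $s=0$ to other speeds. Let
$\mathcal I=\{j^9:j\ge1\}$. Ratios of successive elements of $\mathcal I$ tend to
$1$, and $\sum_{n\in\mathcal I}n^{-1/8}<\infty$.

\begin{lemma}\label{lem:polar}
Let $F_n$ be subharmonic on $\mathbb C$, and let $b>0$. Suppose that for each $R$
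there is $C_R$ such that $F_n(s)\le-bn^2+C_Rn^{15/8}$ for $|s|<R$, and that
\begin{equation}\label{eq:summable}
 \sum_{n\in\mathcal I}|n^{-2}F_n(0)+b|<\infty .
\end{equation}
Then $n^{-2}F_n(s)\to-b$ along $\mathcal I$, for all $s$ outside a set of
Hausdorff dimension zero that does not contain $0$.
\end{lemma}
\begin{proof}
On $|s|<R$, the series $\sum_{n\in\mathcal I}(C_Rn^{-1/8}-b-n^{-2}F_n(s))$ has
nonnegative superharmonic terms and converges at $0$. Its sum is therefore
superharmonic. It is finite outside a polar set, and polar sets have Hausdorff
dimension zero~\cite{Ransford,Landkof}. Where the sum is finite, the terms tend
to zero. Take the union of the exceptional sets over integer $R$.
\end{proof}

Take $F_n=\log e_{kn}(\Hs)$ for continuous monitoring, and $b=k\mu$.
By~\eqref{eq:fredholm}, $e_{kn}(\Hs)$ is the squared norm of an entire function
of $s$ with values in a Hilbert space, so $F_n$ is subharmonic. The upper bound
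required by the lemma follows from~\eqref{eq:upper2}.

For $s=0$, keep only the part of the integral in~\eqref{eq:fredholm} in which the
first $n$ readings use sensor $1$, the next $n$ use sensor $2$, and so on. Let
$\omega'$ be the density of $\omega$, and let $m=kn$. Jensen's inequality gives
\[
 F_n(0)\ge\int\log\Gamma\,d\omega^{\otimes m}-m\int\log\omega'\,d\omega-\log m!\,.
\]
The mean energy of $n$ times drawn from $\omega$ is $\mu n(n-1)$.
Proposition~\ref{prop:lower} therefore gives $\E F_n(0)\ge-bn^2-Cn^{15/8}$.
Combine this with~\eqref{eq:upper2}, where $M=\max(1,\|c_1\|,\dots,\|c_k\|)$ has
$\E\log M<\infty$. We obtain $\E|n^{-2}F_n(0)+b|\le Cn^{-1/8}$.
So~\eqref{eq:summable} holds almost surely, on an event that does not involve
$\bv$.

Let $s$ lie outside the exceptional set of Lemma~\ref{lem:polar}, and choose
$n\in\mathcal I$ with $n\sim L/\mu$. Then
\[
 J\ge2knL+F_n(s)=(k/\mu+o(1))L^2 .
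\]
With Theorem~\ref{thm:upper}, this proves the first limit in~\eqref{eq:main}.

For the full field, take $F_n=\log e_n(\Hs_\full)$ and $b=ht_0/k$. The Hermitian
part of $A_s$ is $A_{\mathrm i\operatorname{Im}s}$. The logarithmic derivative in
time of the volume spanned by $n$ solutions is minus the trace of this Hermitian
part on their span. By the min-max principle and~\eqref{eq:near}, for $|s|\le R$,
\[
 \log\big\|{\textstyle\bigwedge^n}e^{-t_0A_s}\big\|^2
 \le-2t_0\sum_{j<n}\lambda_j(\mathrm i\operatorname{Im}s)\le-bn^2+C_Rn^{7/4}.
\]
The evolution from $t_0$ to $T$ is bounded, and $e_n(\Cp)\le(\tr\Cp)^n$. Thus
$F_n(s)\le-bn^2+C_Rn^{7/4}$. At $s=0$, the bound $\Cp\ge c(A_0+C)^{-2}$ gives
\[
 F_n(0)\ge\sum_{j<n}\log\Big(c(\lambda_j+C)^{-2}\int_{t_0}^Te^{-2\lambda_jt}dt\Big)
 \ge-bn^2-Cn^{7/4}.
\]
Apply Lemma~\ref{lem:polar} and the first identity in~\eqref{eq:fredholm}. After
enlarging the exceptional set, we get $J_\full\sim L^2/b$. This proves the second
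limit in~\eqref{eq:main}.

Finally, $J=\sum_j\log(1+e^{2L}\gamma_j)$ is convex in $L$, so its asymptotics
may be differentiated:
\[
 d(L):=\sum_j\frac{e^{2L}\gamma_j}{1+e^{2L}\gamma_j}\sim\frac{kL}{\mu}.
\]
Let $N(L)=\#\{j:\gamma_j\ge e^{-2L}\}$. For $0<\eps<1$,
\[
 d((1-\eps)L)-2e^{-2\eps L}d(L)\le N(L)\le(1+e^{-2\eps L})\,d((1+\eps)L).
\]
Hence $N(L)\sim kL/\mu$, which is equivalent to~\eqref{eq:eigs}. \qed

\subsection{Proof of Theorem~\ref{thm:times}}\label{app:times}
Write $n=n_t$. For a discrete schedule, \eqref{eq:fredholm} is the sum of
$e^{2mL}\Gamma$ over the $2^{kn}$ subsets of the readings, where $m$ is the size
of the subset. The parabola $m\mapsto2mL-\mu m^2/k$ has its vertex at
$kL/\mu\ge kn-o(n)$. So~\eqref{eq:upper2} gives, uniformly in $\bt$,
\[
 J(\bt)\le k(2nL-\mu n^2)+o(L^2)=(2\vartheta-\vartheta^2)\,kL^2/\mu+o(L^2).
\]

For the converse, let $F_p$ be the value of $\log\Gamma$ when every sensor is
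read at the same $p$ times of minimal energy. By~\eqref{eq:fekete},
\eqref{eq:upper2}, and Proposition~\ref{prop:lower}, we have
$\E|p^{-2}F_p(0)+k\mu|\le Cp^{-1/8}$. So Lemma~\ref{lem:polar} applies almost
surely with $b=k\mu$, and we add its exceptional set to $\mathcal Z$. Let $p$ be
the largest element of $\mathcal I$ with $p\le n$, so that $p\sim n$. Any
schedule that contains these $p$ times has
$J(\bt)\ge2kpL+F_p(s)=k(2nL-\mu n^2)+o(L^2)$.

Now suppose that $\bt(\sigma)$ attains the limit. Then some subset of $m$
readings satisfies
\[
 2mL+\log\Gamma\ge k(2nL-\mu n^2)-o(n^2).
\]
By~\eqref{eq:upper2} and the strict concavity of the parabola, $m=kn-o(n)$. Then
\eqref{eq:upper1} gives $\sum_i\En(\bt^{(i)})\le k\mu n^2+o(n^2)$, where the
$\bt^{(i)}$ are formed from this subset. Each $\bt^{(i)}$ has $n-o(n)$ entries,
so~\eqref{eq:fekete} forces $\En(\bt^{(1)})\sim\mu n^2$.

By lower semicontinuity of the energy, every weak limit of the empirical
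distributions of $\bt^{(1)}$ has energy at most $\mu$, and therefore equals
$\omega$. The subset omits only $o(n)$ readings, and $\bt^{(1)}$ takes every
$k$th of the others in order. So the empirical distribution functions of
$\bt^{(1)}$ and $\bt$ differ by $o(1)$ uniformly, which completes the proof.
\qed

\begin{thebibliography}{99}\small
\bibitem{AGHJKR} A.~Aldroubi, K.~Gr\"ochenig, L.~Huang, P.~Jaming, I.~Krishtal,
and J.~L. Romero, \emph{Sampling the flow of a bandlimited function}, J. Geom.
Anal., 31 (2021), pp.~9241--9275.
\bibitem{AGG} A.~Alexanderian, P.~J. Gloor, and O.~Ghattas, \emph{On Bayesian A-
and D-optimal experimental designs in infinite dimensions}, Bayesian Anal., 11
(2016), pp.~671--695.
\bibitem{AM} A.~Alexanderian and S.~Maio, \emph{Submodularity of the expected
information gain in infinite-dimensional linear inverse problems},
arXiv:2602.09285, 2026.
\bibitem{AS} A.~Alexanderian and A.~K. Saibaba, \emph{Efficient D-optimal design
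of experiments for infinite-dimensional Bayesian linear inverse problems}, SIAM
J. Sci. Comput., 40 (2018), pp.~A2956--A2985.
\bibitem{ASZ} A.~C. Antoulas, D.~C. Sorensen, and Y.~Zhou, \emph{On the decay
rate of Hankel singular values and related issues}, Systems Control Lett., 46
(2002), pp.~323--342.
\bibitem{BG} B.~Beckermann and A.~Gryson, \emph{Extremal rational functions on
symmetric discrete sets and superlinear convergence of the ADI method}, Constr.
Approx., 32 (2010), pp.~393--428.
\bibitem{BT} B.~Beckermann and A.~Townsend, \emph{On the singular values of
matrices with displacement structure}, SIAM J. Matrix Anal. Appl., 38 (2017),
pp.~1227--1248.
\bibitem{BM} N.~Burq and I.~Moyano, \emph{Propagation of smallness and control
for heat equations}, J. Eur. Math. Soc., 25 (2023), pp.~1349--1377.
\bibitem{DE} A.~Dietlein and A.~Elgart, \emph{Level spacing and Poisson
statistics for continuum random Schr\"odinger operators}, J. Eur. Math. Soc., 23
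(2021), pp.~1257--1293.
\bibitem{Draisma} J.~Draisma, \emph{A tropical approach to secant dimensions},
J. Pure Appl. Algebra, 212 (2008), pp.~349--363.
\bibitem{ERS} S.~Eswar, V.~Rao, and A.~K. Saibaba, \emph{Bayesian D-optimal
experimental designs via column subset selection}, arXiv:2402.16000, 2024.
\bibitem{FR} H.~O. Fattorini and D.~L. Russell, \emph{Exact controllability
theorems for linear parabolic equations in one space dimension}, Arch. Rational
Mech. Anal., 43 (1971), pp.~272--292.
\bibitem{FM} S.~D. Fisher and C.~A. Micchelli, \emph{The $n$-width of sets of
analytic functions}, Duke Math. J., 47 (1980), pp.~789--801.
\bibitem{Flath} H.~P. Flath, L.~C. Wilcox, V.~Ak\c{c}elik, J.~Hill, B.~van
Bloemen Waanders, and O.~Ghattas, \emph{Fast algorithms for Bayesian uncertainty
quantification in large-scale linear inverse problems based on low-rank partial
Hessian approximations}, SIAM J. Sci. Comput., 33 (2011), pp.~407--432.
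\bibitem{Herman} M.~R. Herman, \emph{Une m\'ethode pour minorer les exposants de
Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme
d'Arnold et de Moser sur le tore de dimension 2}, Comment. Math. Helv., 58
(1983), pp.~453--502.
\bibitem{IZ} C.~Itzykson and J.-B. Zuber, \emph{The planar approximation. II},
J. Math. Phys., 21 (1980), pp.~411--421.
\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd
ed., Springer, 1976.
\bibitem{KRS} H.~Koch, A.~R\"uland, and M.~Salo, \emph{On instability mechanisms
for inverse problems}, Ars Inven. Anal., (2021).
\bibitem{Landkof} N.~S. Landkof, \emph{Foundations of Modern Potential Theory},
Springer, 1972.
\bibitem{LV} Y.~M. Lu and M.~Vetterli, \emph{Spatial super-resolution of a
diffusion field by temporal oversampling in sensor networks}, in Proc. IEEE
ICASSP, 2009, pp.~2249--2252.
\bibitem{NS} Yu.~Netrusov and Yu.~Safarov, \emph{Weyl asymptotic formula for the
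Laplacian on domains with rough boundaries}, Comm. Math. Phys., 253 (2005),
pp.~481--509.
\bibitem{Nittka} R.~Nittka, \emph{Regularity of solutions of linear second order
elliptic and parabolic boundary value problems on Lipschitz domains}, J.
Differential Equations, 251 (2011), pp.~860--880.
\bibitem{PTZ} Y.~Privat, E.~Tr\'elat, and E.~Zuazua, \emph{Optimal shape and
location of sensors for parabolic equations with random initial data}, Arch.
Ration. Mech. Anal., 216 (2015), pp.~921--981.
\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane},
Cambridge University Press, 1995.
\bibitem{RF} M.~Reza and F.~Faraji, \emph{Space-time information
interchangeability in dynamical systems: conditions and bounds for replacing
spatial sensors with temporal histories}, arXiv:2608.07728, 2026.
\bibitem{RS} B.~Rhoades and M.~Skandera, \emph{Temperley--Lieb immanants}, Ann.
Comb., 9 (2005), pp.~451--494.
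\bibitem{ST} E.~B. Saff and V.~Totik, \emph{Logarithmic Potentials with External
Fields}, Springer, 1997.
\bibitem{Sk} M.~Skandera, \emph{Inequalities in products of minors of totally
nonnegative matrices}, J. Algebraic Combin., 20 (2004), pp.~195--211.
\bibitem{Uh} K.~Uhlenbeck, \emph{Generic properties of eigenfunctions}, Amer. J.
Math., 98 (1976), pp.~1059--1078.
\bibitem{Widom} H.~Widom, \emph{Rational approximation and $n$-dimensional
diameter}, J. Approx. Theory, 5 (1972), pp.~343--361.
\end{thebibliography}

\end{document}
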